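# Generation of Conjugate Directions under Every Cyclic Pattern: Convergence and Rates for Prescribed or Random Rotation Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nazareth's derivative-free algorithm revises $n$ search directions two at a time, by a plane rotation through $\pm\pi/4$ followed by normalization. For a strictly convex quadratic he proved convergence to mutual conjugacy when the pairs follow a cyclic pattern from a restricted class. For other patterns a bad choice of signs can cause cycling.

We remove the restriction on the pattern by prescribing the signs. One explicit sign sequence gives geometric convergence for every $n\ge3$, every cyclic pattern, every positive definite Hessian and every linearly independent set of initial directions. The ultimate factor per cycle is at most $\rho\le 1-1/(n-1)$, where $\rho$ is the spectral radius of a matrix determined by the pattern. For random signs we prove a global bound, and show that $\rho$ is the exact mean rate whenever the initial Gram matrix is irreducible. We also construct, from the pattern alone, a periodic sign sequence with a polynomial bound on the number of iterations.

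The order $1/n$ is best possible, since selection by rows has $\rho=\cos^n(\pi/n)$. For all but a vanishing fraction of patterns, however, $\rho=1/e+o(1)$. Finally we show by an example in eight variables that the policy of using only positive rotations can fail, a case which Nazareth left undecided.

# Chapter 1

## 1.1 Introduction

A quadratic with positive definite symmetric (pds) Hessian $A$ can be minimized by $n$ line searches once $n$ mutually conjugate directions are known. Powell [4] observed that such directions can be approached using function values alone. One scales each direction to unit length in the $A$-norm, applies an orthogonal transformation to the set, and scales again. The absolute value of the determinant of the directions never decreases.

Nazareth [1, 2] studied the version with plane rotations, which he called Algorithm C. Pairs of directions are selected in a fixed cyclic pattern and replaced by their sum and difference. The only freedom left at an iteration is the sign of the rotation. His main result [1, Theorem 8.1] gives convergence to mutual conjugacy, for all choices of sign, when the pattern belongs to a recursively defined class $\mathcal P$. The theorem states no rate. For an arbitrary pattern he showed that some successful sign sequence exists [1, Theorem 6.2], but the choice uses the unknown elements of $A$. He also gave examples of cycling, related to those of Hansen [5].

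Later work on cyclic patterns has concerned the related Jacobi eigenvalue process. The theorem of Forsythe and Henrici [6] for selection by rows was extended by Nazareth [3], by Shroff and Schreiber [7], and by Hari and Begović Kovač [8], who treat the generalized serial patterns. These results all require a special structure in the pattern. Arbitrary patterns have been treated for $n=4$ [9], and under a restriction on the angles of rotation [10], an option which Algorithm C does not have.

Polynomial bounds are available if one gives up cyclic selection. Shah and Detherage [11, 12] analyse pairwise orthogonalization with a new uniformly random pair at each step. They show in [12] that the mean of the measure $\Gamma$ defined below is multiplied by $1-1/N$ at each step, where $N=n(n-1)/2$. Their argument averages over the choice of the pair, and so does not apply to a fixed pattern.

## 1.2 Overview

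We show that the signs can take the place of both the structure assumed in the first group of results and the random selection assumed in the second. Throughout, the function is a quadratic with pds Hessian and the arithmetic is exact.

Chapter 2 describes the algorithm and associates a number $\rho$ with each pattern. Chapter 3 contains the main result, Theorem 3.1, which covers every cyclic pattern under each of three sign policies. It rests on the observation that the elementwise product of the Gram matrix and its inverse satisfies an exact linear recurrence when averaged over the signs, however far the directions are from conjugacy.

In Chapter 4 we determine $\rho$ for selection by rows and, asymptotically, for almost all patterns. With random signs, a typical fixed pattern attains the rate of [12], while selection by rows is slower by a factor of order $n$. A comparable effect is known for coordinate descent [13]. Chapter 5 shows that periodic signs can produce both cycling and quadratic convergence. Chapter 6 discusses extensions and limitations.

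# Chapter 2. The Algorithm and the Matrix of a Pattern

## 2.1 Algorithm C

Let $n\ge3$ and $N=n(n-1)/2$. A *cyclic pattern* is an ordering of the $N$ pairs $(p,q)$, $p<q$, repeated indefinitely. One pass through it is a *cycle*.

Let $D=(d_1,\dots,d_n)$ be nonsingular, with columns of unit length in the $A$-norm. Its Gram matrix $G=D^TAD=(g_{ij})$ is pds with unit diagonal. An iteration with current pair $(p,q)$, *pivot* $\gamma=g_{pq}$ and *sign* $\sigma=\pm1$ replaces $d_p,d_q$ by

$$
d_p'=\frac{d_p-\sigma d_q}{\sqrt{2(1-\sigma\gamma)}},\qquad
d_q'=\frac{\sigma d_p+d_q}{\sqrt{2(1+\sigma\gamma)}}. \tag{2.1a}
$$

The denominators are the $A$-norms of the numerators, and are found from second differences of function values. The new directions are conjugate to each other. Thus $D$ is postmultiplied by a plane rotation $U$ through $\pm\pi/4$ and renormalized. As in [1, §5.4.1], the pair is revised even when $\gamma=0$.

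We write $G_k=I+E_k$ for the Gram matrix after $k$ iterations, and $\gamma_k$ for the pivot of iteration $k$. Convergence to mutual conjugacy means $E_k\to0$. We call $G$ *irreducible* if no reordering of the directions makes it block diagonal with more than one block.

## 2.2 Measures of Conjugacy

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The eigenvalues $\lambda_i$ of $G=I+E$ have sum $n$. Hence $\|E\|^2=\sum(\lambda_i-1)^2$, and we may define

$$
\Gamma=\operatorname{tr}G^{-1}-n=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i},\qquad
\Phi=-\ln\det G=\sum_i(\lambda_i-1-\ln\lambda_i).
$$

The measure $\Gamma$ is that of [12], and $\Phi$ is equivalent to Powell's determinant. If $G_0$ has condition number $\kappa$, then $\Gamma_0\le n\kappa$ and $\Phi_0\le n\ln\kappa$.

The quantity $\lambda-1-\ln\lambda=\int_1^\lambda (t-1)t^{-1}dt$ lies between $(\lambda-1)^2/(2\max(1,\lambda))$ and $(\lambda-1)^2/(2\min(1,\lambda))$. It exceeds $1/8$ for $\lambda\le1/2$. Consequently

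$$
\|E\|^2\le n\Gamma,\qquad
\Phi\le\|E\|^2\ \text{ if }\|E\|\le\tfrac12,\qquad
\Gamma\le4\Phi\ \text{ if }\Phi\le\tfrac18. \tag{2.2a}
$$

Taking determinants in (2.1a) gives, as in [1, Lemma 6.2],

$$
\Phi_{k-1}-\Phi_k=-\ln(1-\gamma_k^2)\ge\gamma_k^2. \tag{2.2b}
$$

## 2.3 The Matrix of a Pattern

Index the coordinates of $\mathbb R^N$ by unordered pairs. Let $P_{pq}$ be the matrix which acts on a vector $x$ as follows:

- $x_{pq}$ is replaced by zero;
- for each $r\ne p,q$, both $x_{pr}$ and $x_{qr}$ are replaced by their mean;
- the other coordinates are unchanged.

This matrix is symmetric and has nonnegative elements. If $\mathbf 1$ denotes a vector of ones, then $P_{pq}\mathbf 1\le\mathbf 1$. Inequalities between vectors or matrices are always elementwise.

Let $P_k$ be the matrix belonging to the pair of iteration $k$, and put

$$
K=P_N\cdots P_1,\qquad \rho=\text{spectral radius of }K,\qquad
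a_k=\frac1N\mathbf 1^TP_k\cdots P_1\mathbf 1 .
$$

These depend only on the pattern. Since $Na_{mN}$ is the sum of the absolute values of the elements of $K^m$, the spectral radius formula gives

$$
\lim_{m\to\infty}a_{mN}^{1/m}=\rho. \tag{2.3a}
$$

## 2.4 Sign Policies

By *random signs* we mean independent signs, each equal to $+1$ with probability $1/2$.

A sign sequence is *normal* if, for every $T$, when it is cut into consecutive blocks of length $T$, each of the $2^T$ possible words has limiting frequency $2^{-T}$. Almost every sequence is normal (Borel). An explicit example is Champernowne's: concatenate the binary numerals $1,10,11,100,\dots$, and read the digits 1 and 0 as $+1$ and $-1$. See [14, Chapter 4] for both facts.

# Chapter 3. Convergence for an Arbitrary Cyclic Pattern

## 3.1 Outline and Statement

The proof has two stages. In the first we divide $\Gamma$ among the $N$ pairs and show that, for random signs, the mean of this division evolves by the matrices $P_k$. We then estimate their products by following a random subset of the directions.

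In the second stage we treat prescribed signs. Either the pivots in a block of iterations are large, and $\Phi$ decreases by (2.2b), or they are small, and the algorithm is close to a linear process. The first stage supplies sign words for which that linear process is a strict contraction.

**Theorem 3.1.** *Let $n\ge3$ and $\theta=1-1/(n-1)$. Every cyclic pattern satisfies $\rho\le\theta$. For every cyclic pattern, every pds matrix $A$ and every linearly independent set of initial directions, Algorithm C has the following properties.*

*(i) If the sign sequence is normal, the directions converge to mutual conjugacy and*
$$
\limsup_{m\to\infty}\Gamma_{mN}^{1/m}\le\rho .
$$

*(ii) If the signs are random, then for all $m\ge0$*
$$
\mathbb E\,\Gamma_{mN}\le(n-1)\,a_{mN}\,\Gamma_0\le(n-1)\,\theta^m\,\Gamma_0 .
$$
*If also $G_0$ is irreducible, then $\lim_{m\to\infty}(\mathbb E\,\Gamma_{mN})^{1/m}=\rho$.*

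*(iii) Let $T=N\lceil(n-1)\ln(16N)\rceil$. From the pattern alone one can compute, in $O(n^3T)$ arithmetic operations, a word of $T$ signs whose periodic repetition gives $\Gamma_k\le\varepsilon$ whenever $0<\varepsilon<1$ and*
$$
k\ge T\bigl(25T\,\Phi_0+\lceil6\ln(1/\varepsilon)\rceil\bigr).
$$

By Markov's inequality, (ii) gives $\Gamma_{mN}\le\varepsilon$ with probability at least $1-\delta$ for any $m\ge(n-1)\ln(n^2\kappa/(\varepsilon\delta))$.

## 3.2 Random Signs

Let $H=G^{-1}=(h_{ij})$, and define $w(G)\in\mathbb R^N$ by $w_{ij}=-2g_{ij}h_{ij}$. These numbers may be negative. They are useful because the normalizing factors in (2.1a) cancel from them.

**Lemma 3.1.** *We have $\mathbf 1^Tw(G)=\Gamma$. For random signs,*
$$
\mathbb E\,w(G_k)=P_k\cdots P_1\,w(G_0). \tag{3.2a}
$$

*Proof.* The first statement follows from $n=\operatorname{tr}GH=\operatorname{tr}H+2\sum_{i<j}g_{ij}h_{ij}$.

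In one iteration $(d_p',d_q')=(d_p,d_q)C$ for a nonsingular $2\times2$ matrix $C$. For $r\ne p,q$,
$$
\begin{pmatrix}g'_{pr}\\g'_{qr}\end{pmatrix}=C^T\begin{pmatrix}g_{pr}\\g_{qr}\end{pmatrix},\qquad
\begin{pmatrix}h'_{pr}\\h'_{qr}\end{pmatrix}=C^{-1}\begin{pmatrix}h_{pr}\\h_{qr}\end{pmatrix}.
$$
Taking the inner product gives $w'_{pr}+w'_{qr}=w_{pr}+w_{qr}$. Also $w'_{pq}=0$, and the elements of $G$ and $H$ with neither index in $\{p,q\}$ do not change.

The two values of $\sigma$ in (2.1a) give the same two directions in opposite order, with one of them negated. Negating a direction has no effect on $w$. Changing $\sigma$ therefore interchanges $w'_{pr}$ and $w'_{qr}$, so the mean of $w'$ is $P_{pq}w$. Induction gives (3.2a). □

To estimate products of the $P_k$ we use a family of vectors on which they act simply. For $S\subseteq\{1,\dots,n\}$, say that $S$ *separates* a pair if it contains exactly one of its indices. The *cut vector* $\chi_S\in\mathbb R^N$ is 1 on the separated pairs and 0 elsewhere. Put
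$$
\varphi(S)=\mathbf 1^T\chi_S=|S|(n-|S|).
$$
Comparison of coordinates shows that $\mathbf 1=\frac12\sum_i\chi_{\{i\}}$ and that

$$
P_{pq}\chi_S=
\begin{cases}
\frac12\left(\chi_{S\cup\{p,q\}}+\chi_{S\setminus\{p,q\}}\right)&\text{if $S$ separates }(p,q),\\[2pt]
\chi_S&\text{otherwise.}
\end{cases} \tag{3.2b}
$$

Given $S_0$, define random sets $S_k$ accordingly. If $S_{k-1}$ separates the current pair, put both indices inside the set or both outside, with equal probability. We call this a *move*; exactly one index changes sides. Otherwise let $S_k=S_{k-1}$. Then

$$
P_k\cdots P_1\chi_{S_0}=\mathbb E\,\chi_{S_k}. \tag{3.2c}
$$

This is the voter model [15] with a prescribed order of encounters. Potential arguments for that model on graphs which vary in time appear in [16]. Here we need only the fact that every pair occurs in every cycle.

**Lemma 3.2.** *For every cyclic pattern, $a_{mN}\le\theta^m$.*

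*Proof.* A move changes $|S|$ by $\pm1$ with equal probability, and so reduces the mean of $\varphi$ by exactly 1. The mean decrease of $\varphi$ in a cycle is therefore the mean number of moves.

Let a cycle begin with the set $S$. There cannot be indices $i\in S$ and $j\notin S$ which both keep their sides throughout the cycle, since one of them would change sides when their pair became current. Hence the number of moves is at least
$$
\min(|S|,n-|S|)\ge\varphi(S)/(n-1).
$$
It follows that $\mathbb E\,\varphi(S_{mN})\le\theta^m\varphi(S_0)$. By (3.2c),
$$
Na_{mN}=\tfrac12\sum_i\mathbf 1^TK^m\chi_{\{i\}}\le\tfrac12\,n(n-1)\,\theta^m. \qquad\square
$$

Although $w$ may have negative coordinates, its sum over a cut is nonnegative. This follows from an inequality of Fiedler [17], whose short proof we include.

**Lemma 3.3.** *For every $S$,*
$$
0\le w(G)^T\chi_S\le(2\Gamma/n)\,\varphi(S).
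$$
*Equality holds on the left only if $g_{ij}=0$ for all pairs separated by $S$.*

*Proof.* Let $F=(g_{ij}h_{ij})-I$. Then $F\mathbf 1=0$ and $\operatorname{tr}F=\Gamma$. For $x\in\mathbb R^n$ put $X=\operatorname{diag}(x)$ and $Z=G^{1/2}XG^{-1/2}$. Then
$$
x^TFx=\operatorname{tr}(XGXH)-\operatorname{tr}X^2=\|Z\|^2-\operatorname{tr}Z^2=\tfrac12\|Z-Z^T\|^2 .
$$
So $F$ is positive semidefinite, and $x^TFx=0$ only if $GX=XG$.

Take $x$ to be the indicator vector of $S$. From $F\mathbf 1=0$ we obtain
$$
x^TFx=-x^TF(\mathbf 1-x)=\tfrac12w^T\chi_S .
$$
This proves the lower bound and the statement on equality. The eigenvalues of $F$ are at most $\Gamma$, so
$$
x^TFx\le\Gamma\,\bigl\|x-\tfrac{|S|}{n}\mathbf 1\bigr\|^2=\Gamma\varphi(S)/n. \qquad\square
$$

## 3.3 Prescribed Signs

We now introduce the linear process, which is of the type used by Henrici and Zimmermann [18]. Let $\mathcal Z$ be the space of symmetric $n\times n$ matrices with zero diagonal. It has the orthonormal basis $B_{ij}=(e_ie_j^T+e_je_i^T)/\sqrt2$, $i<j$.

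If iteration $k$ has pair $(p,q)$ and rotation $U$, define $L_kX=U^T\tilde XU$. Here $\tilde X$ is $X$ with its $(p,q)$ and $(q,p)$ elements set to zero. Then $L_k$ maps $\mathcal Z$ into itself, and

$$
\|L_kX\|^2=\|X\|^2-2x_{pq}^2. \tag{3.3a}
$$

For a block of $T$ iterations, numbered $1,\dots,T$, put $L=L_T\cdots L_1$ and let $\|L\|_{\rm op}$ be its operator norm. The map $L$ depends on the pairs and signs, and not on $A$. Its mean square is governed by the same matrices $P_k$.

**Lemma 3.4.** *For random signs, $\mathbb E\|LB_{ij}\|^2$ is the sum of column $ij$ of $P_T\cdots P_1$. Hence $\mathbb E\|L\|_{\rm op}^2\le Na_T$. A sign word with $\|L\|_{\rm op}^2\le Na_T$ can be computed in $O(n^3T)$ operations.*

*Proof.* Let $u(X)\in\mathbb R^N$ have coordinates $2x_{ij}^2$, so that $\mathbf 1^Tu(X)=\|X\|^2$. The mean of $(x_{pr}\pm x_{qr})^2/2$ is $(x_{pr}^2+x_{qr}^2)/2$. Hence the mean of $u(L_kX)$ over the $k$th sign is $P_ku(X)$. Since $u(B_{ij})$ is a coordinate vector, the first assertion follows. The sum $\sum_{i<j}\|LB_{ij}\|^2$ bounds $\|L\|_{\rm op}^2$ and has mean $Na_T$.

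We find the word by the method of conditional expectations [19]. Given the first $k$ signs, the mean of this sum is
$$
(P_{k+1}\cdots P_T\mathbf 1)^T\sum_{i<j}u(L_k\cdots L_1B_{ij}).
$$
Choose each sign in turn so that this quantity does not increase. The vectors $P_{k+1}\cdots P_T\mathbf 1$ are computed beforehand. Each step then changes $O(n)$ elements in each of $N$ matrices, and costs $O(n^3)$ operations. □

The next lemma says that the pivots control the difference between the algorithm and the linear process.

**Lemma 3.5.** *Suppose that $|\gamma_k|\le1/2$ for $1\le k\le T$, and let $s=\sum_k|\gamma_k|$. Then*
$$
\|E_k-L_kE_{k-1}\|\le|\gamma_k|\,\|L_kE_{k-1}\|, \tag{3.3b}
$$
$$
\|E_T-LE_0\|\le(e^s-1)\|E_0\|. \tag{3.3c}
$$

*Proof.* By (2.1a), each element of $E_k$ is the corresponding element of $L_kE_{k-1}$ multiplied by 1 or by $(1\pm\gamma_k)^{-1/2}$. Since $|(1+t)^{-1/2}-1|\le|t|$ for $|t|\le1/2$, we have (3.3b). In particular $\|E_k\|\le(1+|\gamma_k|)\|E_{k-1}\|$. Now
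$$
E_T-LE_0=\sum_kL_T\cdots L_{k+1}(E_k-L_kE_{k-1}),
$$
and no $L_j$ increases the norm. The norm of this sum is at most
$$
\sum_k|\gamma_k|\prod_{j<k}(1+|\gamma_j|)\,\|E_0\|\le(e^s-1)\|E_0\|. \qquad\square
$$

We deduce that a word which contracts the linear process makes progress from every starting matrix.

**Lemma 3.6.** *If a block of $T$ iterations has $\|L\|_{\rm op}\le1/4$, then for every $G_0$*
$$
\Phi_0-\Phi_T\ge\min\left\{\frac1{25T},\ \frac{\Phi_0}6\right\}.
$$

*Proof.* Let $\Delta=\Phi_0-\Phi_T$, and suppose that $\Delta<1/(25T)$. By (2.2b), $\sum\gamma_k^2\le\Delta$, so $s\le\sqrt{T\Delta}<1/5$. Then (3.3c) gives
$$
\|E_T\|\le(\tfrac14+e^{1/5}-1)\|E_0\|\le\tfrac12\|E_0\|.
$$
On the other hand, (3.3a) and (3.3b) give $\|E_k\|^2\ge(1-|\gamma_k|)^2\|E_{k-1}\|^2-2\gamma_k^2$. Hence
$$
\|E_T\|^2\ge(1-s)^2\|E_0\|^2-2\Delta .
$$
Together these yield $(\frac{16}{25}-\frac14)\|E_0\|^2\le2\Delta$, so $\|E_0\|^2\le6\Delta<1/4$. By (2.2a), $\Phi_0\le6\Delta$. □

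## 3.4 Proof of Theorem 3.1

Lemma 3.2 and (2.3a) give $\rho\le\theta$.

*Part (ii).* By Lemma 3.1 and the symmetry of the $P_j$,
$$
\mathbb E\,\Gamma_k=w(G_0)^Ty,\qquad y=P_1\cdots P_k\mathbf 1 .
$$
By (3.2b), $y=\sum_Sc_S\chi_S$ with $c_S\ge0$, the sum being over nonempty proper subsets. Moreover $\sum_Sc_S\varphi(S)=\mathbf 1^Ty=Na_k$. Lemma 3.3 gives
$$
\mathbb E\,\Gamma_k\le(2\Gamma_0/n)Na_k=(n-1)a_k\Gamma_0,
$$
and Lemma 3.2 completes the upper bound.

If $G_0$ is irreducible, Lemma 3.3 shows that $\mu=\min_Sw(G_0)^T\chi_S/\varphi(S)$ is positive. Then $\mathbb E\,\Gamma_k\ge\mu Na_k$, and the limit follows from (2.3a).

*Part (iii).* For the stated $T$, Lemma 3.2 gives $Na_T\le1/16$. Lemma 3.4 therefore supplies a word with $\|L\|_{\rm op}\le1/4$. Since $N$ divides $T$, Lemma 3.6 applies to every period.

At most $25T\Phi_0$ periods begin with $\Phi\ge6/(25T)$. After these, $\Phi<1/8$, and each period multiplies $\Phi$ by at most $5/6$. After $\lceil6\ln(1/\varepsilon)\rceil$ further periods, $\Phi\le\varepsilon/8$. As $\Phi$ never increases, (2.2a) gives the result.

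*Part (i).* A normal sequence contains the word of part (iii) in infinitely many disjoint blocks, each beginning at the start of a cycle. By Lemma 3.6 and monotonicity, $\Phi_k\to0$. Hence $E_k\to0$ by (2.2a).

Now fix an integer $r\ge1$ and a number $\eta>0$. Cut the iterations into blocks of length $rN$, and let $L^{(j)}$ be the linear map of block $j$. Since the pivots tend to zero, (3.3c) gives, for all large $j$,
$$
\|E_{jrN}\|\le(\|L^{(j)}\|_{\rm op}+\eta)\,\|E_{(j-1)rN}\| .
$$
The map $L^{(j)}$ depends only on the sign word of its block. Normality and the inequality between geometric and arithmetic means therefore give
$$
\limsup_j\|E_{jrN}\|^{2/j}\le\mathbb E\,(\|L\|_{\rm op}+\eta)^2,
$$
where the mean is over all words of length $rN$. Let $\eta\to0$. By Lemma 3.4 the left side is at most $Na_{rN}$.

For large $j$ and all $k\ge jrN$, (2.2a) gives $\Gamma_k\le4\Phi_{jrN}\le4\|E_{jrN}\|^2$. Hence
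$$
\limsup_m\Gamma_{mN}^{1/m}\le(Na_{rN})^{1/r}.
$$
Let $r\to\infty$ and use (2.3a). □

# Chapter 4. Dependence of the Rate on the Pattern

## 4.1 Selection by Rows

The pattern $(1,2),(1,3),\dots,(1,n),(2,3),\dots,(n-1,n)$ belongs to $\mathcal P$. We compute its rate by arranging that the current indices are always neighbours in a list, a device familiar from parallel Jacobi orderings [20].

**Theorem 4.1.** *For selection by rows, $\rho=\cos^n(\pi/n)$. Consequently the largest value $\rho_{\max}$ over all cyclic patterns satisfies*
$$
1-\frac{\pi^2}{2n}\le\rho_{\max}\le1-\frac1{n-1}.
$$

*Proof.* Begin with the list $1,\dots,n$, and interchange the two current indices in it after each iteration. Say that an iteration uses *slot* $j$ if its indices are in positions $j$ and $j+1$.

In the first cycle, row $i$ uses slots $1,2,\dots,n-i$, and the list ends reversed. In the second, row $i$ uses slots $n-1,n-2,\dots,i$, and the list is restored. So each slot is used $n$ times in two cycles. The uses of slots $j$ and $j+1$ alternate throughout, beginning with $j$.

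Give the $r$th use of slot $j$ the *level* $2r+j$. The next use of slot $j+1$ is its $r$th, and the next use of slot $j-1$ is its $(r+1)$th. Both have level $2r+j+1$.

Start the sets of §3.2 at $S_0=\{1,\dots,h_0\}$, where $0<h_0<n$. The set always consists of the first $h$ members of the current list, for some $h$. A move occurs exactly when slot $h$ is used. It changes $h$ by $\pm1$ with equal probability, and the values $0$ and $n$ are absorbing.

Successive moves have successive levels, the first being $2+h_0$. If $0<h<n$ after $2m$ cycles, the next move will have level $2(mn+1)+h$. The number of moves already made is thus
$$
\nu=2mn+h-h_0 .
$$

Let $c=\cos(\pi/n)$. The quantity $c^{-\nu}\sin(\pi h/n)$, with $\nu$ the current number of moves, keeps its mean at every iteration and vanishes on absorption. After $2m$ cycles, therefore,
$$
\mathbb E\left[c^{-h}\sin(\pi h/n)\right]=c^{2mn-h_0}\sin(\pi h_0/n).
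$$
The functions $c^{-h}\sin(\pi h/n)$ and $h(n-h)$ both vanish at $0$ and $n$ and are positive between. Hence $\mathbf 1^TK^{2m}\chi_{S_0}=\mathbb E\,h(n-h)$ lies between two positive multiples of $c^{2mn}$, the multiples being independent of $m$.

The sum of the vectors $\chi_{S_0}$ over $h_0$ has all its coordinates between 1 and $n-1$. Bounds of the same form therefore hold for $a_{2mN}$, and (2.3a) gives $\rho=c^n$. Finally,
$$
c^n\ge\left(1-\frac{\pi^2}{2n^2}\right)^n\ge1-\frac{\pi^2}{2n}. \qquad\square
$$

The slow convergence is not due merely to rare sign sequences.

**Corollary.** *For selection by rows with random signs, and any $m\ge1$, there is a $G_0\ne I$ for which the probability that $\Gamma_{mN}\le\Gamma_0/2$ is at most $\pi^2m/n$.*

*Proof.* Some column sum of $K^m$, say that of column $ij$, is at least $\rho^m\ge1-\pi^2m/(2n)$. Apply Lemma 3.4 and Markov's inequality to the nonnegative variable $1-\|LB_{ij}\|^2$. The probability that $\|LB_{ij}\|^2\le1/2$ is then at most $\pi^2m/n$.

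Take $G_0=I+tB_{ij}$. For each of the finitely many sign words, (3.3c) shows that $\Gamma_{mN}/\Gamma_0\to\|LB_{ij}\|^2$ as $t\to0$. Any sufficiently small $t\ne0$ will serve. □

## 4.2 Almost All Patterns

In the preceding proof, weight passes only between neighbours in a list. In most patterns it is spread over all pairs within a small part of a cycle.

**Theorem 4.2.** *Fix $\eta>0$. As $n\to\infty$, a fraction tending to 1 of the $N!$ cyclic patterns satisfy*
$$
|\rho-e^{-1}|\le\eta\qquad\text{and}\qquad a_{mN}\le(e^{-1}+\eta)^m\quad\text{for all }m.
$$

With such a pattern (take $\eta=1/10$) and random signs, Theorem 3.1(ii) gives $\mathbb E\,\Gamma\le\varepsilon$ after $O(\ln(n\kappa/\varepsilon))$ cycles, for every $A$.

*Proof.* Choose the pattern uniformly at random, with $n$ large. Put
$$
\ell=\lceil n^{3/2}\rceil,\qquad \beta=\frac n{n-1},\qquad J=\frac1N\mathbf 1\mathbf 1^T .
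$$
A *window* consists of $\ell$ consecutive pairs within the cycle. Call it *mixing* if the product of its matrices $P_k$ is at most $\beta J$.

**1. With probability $1-o(1)$, all windows are mixing.** Let $W_{pq}$ be the $n\times n$ matrix which replaces coordinates $p$ and $q$ by their mean. Identify a vector $x\ge0$ in $\mathbb R^N$ with the matrix $X\in\mathcal Z$ having the same off-diagonal elements. Then $P_{pq}x\le W_{pq}XW_{pq}^T$, with equality outside the $2\times2$ pivot block.

Let $W$ be the product of the $W_{pq}$ over a window. If all elements of $W$ are at most $1/(n-1)$, then by induction all elements of the product of the $P_k$ are at most $2/(n-1)^2=\beta/N$. So it suffices to bound $W$.

A fixed window consists of $\ell$ pairs drawn without replacement. The probability that some index occurs more than $n/4$ times in it is at most $n2^n(\ell/N)^{n/4}$.

Start with $z=e_i-\mathbf 1/n$, and apply the matrices $W_{pq}$ in turn. Each reduces $\|z\|^2$ by $(z_p-z_q)^2/2$. Since the coordinates of $z$ have sum zero,
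$$
\sum_{p<q}(z_p-z_q)^2=n\|z\|^2 .
$$
As long as no index has occurred more than $n/4$ times, the pairs already drawn contribute at most $(n/2)\|z\|^2$ to this sum, because $(z_p-z_q)^2\le2z_p^2+2z_q^2$. The conditional mean reduction is then at least $n\|z\|^2/(4N)\ge\|z\|^2/(2n)$.

It follows that the final $\|z\|^2$, counted as zero if some index occurs more than $n/4$ times, has mean at most $e^{-\sqrt n/2}$. It exceeds $n^{-4}$ with probability at most $n^4e^{-\sqrt n/2}$. If $\|z\|\le n^{-2}$, every element in column $i$ of $W$ is at most $1/n+1/n^2\le1/(n-1)$. Summing the exceptional probabilities over the $n$ columns and the at most $N$ windows proves the claim.

**2. The number $a_N$ tends to $e^{-1}$ in probability.** Let $f_k=P_k\cdots P_1\mathbf 1$. Its coordinates lie in $[0,1]$ and have mean $a_k$. If $\xi_k$ is its coordinate at the $(k+1)$th pair, then
$$
a_{k+1}=a_k-\xi_k/N. \tag{4.2a}
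$$

Put $\delta=\ell/N+1/(n-1)$. If the window ending at $k$ is mixing, every coordinate of $f_k$ is at most $\beta a_{k-\ell}\le a_k+\delta$. The absolute deviations of these coordinates from $a_k$ then have sum at most $2\delta N$.

Given the first $k$ pairs, the next is uniform among the remaining $N-k$. Thus, uniformly for $\ell\le k\le(1-\sqrt\delta)N$,
$$
\mathbb E|\xi_k-a_k|\le2\sqrt\delta+o(1).
$$
There are $o(N)$ other values of $k$, and for them $|\xi_k-a_k|\le1$. Solving (4.2a) with $a_0=1$ gives
$$
\mathbb E\left|a_N-(1-1/N)^N\right|\le\frac1N\sum_{k=0}^{N-1}\mathbb E|\xi_k-a_k|=o(1).
$$

**3. The spectral radius.** Write $K=K_3K_2K_1$, where $K_1$ and $K_3$ belong to the first and last windows, and suppose that both are mixing. The vector $\mathbf 1-K_1\mathbf 1$ is nonnegative with sum at most $\ell$. Hence
$$
\mathbf 1^TK_2\mathbf 1\le Na_{N-\ell}+\ell\le Na_N+2\ell .
$$
Therefore
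$$
0\le K\le\beta^2JK_2J\le bJ,\qquad b=\beta^2(a_N+2\ell/N).
$$
This gives $a_{mN}\le b^m$ and $\rho\le b$. By step 2, $b\to e^{-1}$ in probability.

The elements of $bJ-K$ lie in $[0,b/N]$ and have sum $N(b-a_N)$. Thus $\|bJ-K\|^2\le b(b-a_N)=o(1)$. The symmetric matrix $bJ$ has eigenvalues $b$ and $0$. By the Bauer–Fike theorem, every matrix on the segment from $bJ$ to $K$ has all its eigenvalues within $\|bJ-K\|$ of these two numbers. By continuity, $K$ has an eigenvalue within $o(1)$ of $b$. □

# Chapter 5. Cycling and Quadratic Convergence with Periodic Signs

Nazareth's examples of cycling use rotations of both signs. He reported finding no example of failure for the constant policy $\sigma=+1$ [1, §7.4.2]. We give one here, which shows that the policies of Theorem 3.1 cannot be replaced by the constant one.

## 5.1 Binary Patterns

Let $n=2^d$. Number the directions $0,\dots,n-1$, and regard these numbers as binary vectors, with sums and inner products taken modulo 2. For $v\ne0$, *round* $v$ consists of the $n/2$ disjoint pairs $\{x,x+v\}$. Any ordering of the $n-1$ rounds gives a cyclic pattern, which we call *binary*.

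We use the real Pauli matrices, whose behaviour under the rotations below is standard in quantum coding [21]. They are defined by
$$
M(a,b)e_x=(-1)^{b\cdot x}e_{x+a},
$$
and they satisfy
$$
M(a,b)M(a',b')=(-1)^{b\cdot a'}M(a+a',b+b'),\qquad M(a,b)^T=(-1)^{a\cdot b}M(a,b).
$$
The $N$ matrices with $a\ne0$ and $a\cdot b=0$ form an orthogonal basis of $\mathcal Z$.

For round $v$ choose $z$ with $z\cdot v=1$, and put $Q=M(v,z)$. Then $Q^T=-Q$ and $Q^2=-I$. The matrix $R=(I-Q)/\sqrt2$ is a product of rotations through $\pm\pi/4$, one for each pair of the round, so $z$ specifies the signs. All of them are $+1$ when $z$ is the highest nonzero binary digit of $v$.

We have $R^TMR=M$ if $M$ commutes with $Q$, and $R^TMR=QM$ if it anticommutes. Since the pairs of a round are disjoint, the linear map of the round acts on the basis as follows:

$$
M(a,b)\mapsto
\begin{cases}
0&\text{if }a=v,\\
M(a,b)&\text{if }a\ne v,\ a\cdot z+b\cdot v=0,\\
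\pm M(a+v,b+z)&\text{if }a\ne v,\ a\cdot z+b\cdot v=1.
\end{cases} \tag{5.1a}
$$

## 5.2 Failure of the Constant Policy

**Theorem 5.1.** *Let $n=8$, take the rounds in the order $1,2,3,5,4,6,7$, and let every sign be $+1$. Then the directions fail to converge to mutual conjugacy for all $E_0$ in a nonempty open subset of $\mathcal Z$.*

*Proof.* By (5.1a), rounds 1, 2 and 3 leave $M(4,0)$ unchanged. In the remaining rounds $z=4$, and the labels $(a,b)$ follow the path
$$
(4,0)\xrightarrow{\,5\,}(1,4)\xrightarrow{\,4\,}(5,0)\xrightarrow{\,6\,}(3,4)\xrightarrow{\,7\,}(4,0).
$$
At no stage is $a=v$. Thus the linear map $L$ of one cycle sends $M(4,0)$ to $\pm M(4,0)$.

Let $V=\{X:\|L^jX\|=\|X\|\text{ for all }j\}$, which we have just shown to be nonzero. Since $\|L\|_{\rm op}\le1$, this is the intersection of the decreasing subspaces $\ker(I-(L^j)^*L^j)$. We have $LV=V$ and $L^*L=I$ on $V$, so $V^\perp$ is also invariant under $L$. The kernels are eventually equal to $V$. Hence some power of $L$ has norm less than 1 on $V^\perp$, and some power $L^r$ has norm at most $1/4$ there.

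Let $\Psi(E_0)=E_{rN}$. This map is smooth near 0, and its derivative at 0 is $L^r$. It agrees with $L^r$ on $V$, where all pivots vanish by (3.3a). Choose a ball $\|E\|<\delta<1$ on which the derivative of $\Psi-L^r$ has norm at most $1/8$. Writing $E=E'+E''$ with $E'\in V$ and $E''\in V^\perp$, we have in this ball
$$
\|\Psi(E)-L^rE\|\le\|E''\|/8 .
$$

Each application of $\Psi$ therefore at least halves $\|E''\|$, and changes $\|E'\|$ by at most $\|E''\|/8$. If $\|E_0''\|<\|E_0'\|<\delta/3$, induction shows that the iterates stay in the ball and satisfy $\|E'\|\ge\frac34\|E_0'\|$. □

## 5.3 Quadratic Convergence

The same patterns behave very differently under other signs. Nazareth obtained ultimate quadratic convergence by abandoning the angle $\pi/4$ [1, §9.1]. For binary patterns the angle can be kept, provided that progress is measured over a period of several cycles.

**Theorem 5.2.** *For every binary pattern with $n\ge4$ there is a periodic sign sequence, of period $T\le N^2$, with the following property. For every $G_0$, the directions converge to mutual conjugacy and*
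$$
\|E_{(j+1)T}\|\le2\sqrt T\,\|E_{jT}\|^2\qquad\text{for all large }j.
$$

*Proof.* By (5.1a), the image of each basis matrix is always zero or, up to sign, a basis matrix. At the start of a cycle select one nonzero image $\pm M(a,b)$. In each round $v\ne a$ choose $z$ with
$$
z\cdot v=1,\qquad z\cdot a=b\cdot v .
$$
This is possible because $a$ and $v$ are linearly independent. The selected image stays fixed until round $a$, which annihilates it for any choice of $z$.

After at most $N$ cycles the linear map $L$ is zero. Repeat this word periodically. Lemma 3.6 gives convergence. For large $j$, (2.2a) and (2.2b) give $s\le\sqrt T\|E_{jT}\|\le1/2$ in the following period. Now apply (3.3c), using $e^s-1\le2s$. □

# Chapter 6. Discussion

**The Jacobi process.** Lemma 3.1 uses only two features of an iteration: the new directions form a conjugate basis of the plane of the old ones, and they are placed in random order. Theorem 3.1(ii), with the values of $\rho$ found in Chapter 4, therefore holds for every pairwise process with these features. One example is the cyclic Jacobi process on a pds matrix, if after each rotation the two rows and columns are interchanged with probability $1/2$. In that case $\Gamma$ is evaluated on the iterate scaled to unit diagonal.

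**Relation to Nazareth's theorem.** His theorem allows arbitrary signs for patterns in $\mathcal P$. Ours allows arbitrary patterns and every normal sign sequence, a set of full measure which does not depend on the problem. His examples and Theorem 5.1 show that some sign sequences must be excluded. His theorem also permits an already conjugate pair to be left unaltered. The argument for Theorem 3.1(ii) permits this if the random interchange is retained, but parts (i) and (iii) are proved only for the rule (2.1a).

**Remaining questions.** Theorem 4.1 determines the order of $1-\rho_{\max}$, but not its constant. The global bound for periodic signs in Theorem 3.1(iii) is much larger than the bound for random signs. We do not know whether a single sign sequence can attain the latter bound for all initial matrices at once.
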